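\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{example*}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\Dna}{D^{\mathrm{na}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\allowdisplaybreaks

\begin{document}
\title{Secure Sequential Coding with Zero Delay:\\
Memoryless Sources over Wiretap Channels with Feedback, and Sources with Memory over a Public Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
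Ghourchian et al.\ \cite{GOS23} studied sequential encoding under a cumulative leakage constraint, with a decoder that waits for the whole transmission. We require every source symbol to be reproduced immediately.
For a finite-alphabet memoryless source, we give a single-letter characterization of all achievable key profiles, leakage profiles, and distortions in two settings: any discrete memoryless wiretap channel with output feedback, and any degraded one with no feedback but with a delayed public link. In the Gaussian version of the second setting, zero-delay codes meet the limit of block codes on an interval of distortions.
We then consider sources with memory, sent over a noiseless public link whose finite alphabet may be chosen freely. For any source and any finite-valued causal reproduction, we find the least leakage of codes with a public seed to within $\log(t+1)+\epsilon$ bits, at all times $t$ simultaneously. For stationary ergodic sources, under squared error or a bounded distortion with a finite reproduction alphabet, the optimal distortion with perfect secrecy and key rate $R>0$ is exactly the nonanticipative distortion-rate function at $R$.
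\end{abstract}

\section{Introduction}
A sensor observes a source one symbol at a time and reports to a receiver that must act on each symbol at once. An eavesdropper listens throughout, and its information about the source must stay below a prescribed curve. This curve, the \emph{cumulative leakage function} (CLF), was introduced for noiseless links in \cite{HFTM21} and carried over to wiretap channels in \cite{GOS23}. In both papers the encoder is sequential, but its sub-blocks grow without bound and the decoder waits until the end. Applications such as vehicular communication and networked control permit neither. Here a sub-block is a single symbol, and the decoder is sequential too.

Without secrecy, a memoryless source is optimally sent in real time by a memoryless code \cite{Witsenhausen79,Walrand83}; see \cite{Neuhoff82} for causal source codes. For sources with memory, the central quantity is the nonanticipative rate-distortion function \cite{Gorbunov73,Tatikonda04}. Its counterpart in control is the minimum directed information \cite{Tanaka18}, which has also been proposed as a privacy measure \cite{Tanaka17}. These quantities are lower bounds on the rate of zero-delay codes, and the known general constructions exceed them by an additive gap \cite{Stavrou18,Tanaka18,Atay26}. The gap closes over specially matched channels, or per component when many independent sources are coded together \cite{Tatikonda04,Atay26}.

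The theory of secrecy \cite{Shannon49,Wyner75,CK78} and its lossy versions \cite{Yamamoto97,Schieler14,Villard11} rest on long blocks. The closest work on zero delay is that of Kaspi and Merhav \cite{Kaspi15}, for a memoryless source on a noiseless link. They show that lossless coding needs a key rate equal to the Huffman length, within a class of codes that restricts the reuse of key. Ho et al.\ \cite{Ho12} showed that a lossless cipher leaves secret randomness that can be used again. Storing key to protect delay-limited traffic was proposed for fading channels in \cite{Khalil09}. Ahlswede and Cai \cite{Ahlswede06} drew key from feedback and found the secrecy capacity of physically degraded channels with feedback. To our knowledge, no single-letter formula for that capacity is known for general channels.

This paper gives exact zero-delay limits in two directions.
\begin{itemize}
\item \emph{Noisy channels.} For a finite-alphabet memoryless source, Theorem~\ref{thm:region} gives the whole region in single-letter form. It covers every discrete memoryless wiretap channel with feedback, and every degraded one assisted by a delayed public link. Theorem~\ref{thm:gauss} shows that, with such a link and on an interval of distortions, zero delay costs nothing for a Gaussian source on a Gaussian wiretap channel.
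\item \emph{Sources with memory.} On a noiseless public link with a freely chosen alphabet, Theorem~\ref{thm:oneshot} gives nearly matching non-asymptotic bounds on the leakage of seeded codes that realize a given finite-valued reproduction. For stationary ergodic sources and the distortion measures named in the abstract, Theorem~\ref{thm:nrdf} shows that the nonanticipative rate-distortion function is the key rate of perfect secrecy, with no additive gap. Corollary~\ref{cor:lqg} is the counterpart for hiding the disturbances of a linear Gaussian plant.
\end{itemize}
We do not solve the case of a noisy main channel with neither feedback nor a public link.

All direct parts come from one estimate, Lemma~\ref{lem:recycle}. It bounds the leakage incurred when unlimited secret common randomness is replaced by a random function of a short key and of the shared past. Its proof is a tree version of the divergence bound for soft covering \cite{Hayashi06,Hou13}, and it is related to the encryption of high-entropy messages with short keys \cite{Russell06}. We combine it with homophonic substitution \cite{Jendal89,Ho12}, one-way key agreement \cite{Ahlswede93}, and Marton's coupling \cite{Marton86}.

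Section~\ref{sec:problem} sets up the model and Section~\ref{sec:main} states the results. Section~\ref{sec:lemmas} collects the tools, Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conclusion} concludes.

\emph{Notations}:
We write $x_s^t=(x_s,\ldots,x_t)$ and $x^t=x_1^t$, which is empty for $t\le0$. Also, $a^+=\max\{a,0\}$, $h$ is the binary entropy function, and $\mathbb{Z}_q$ denotes the integers modulo $q$. Information is measured in bits. Alphabets are standard Borel, and $p$ denotes a mass function or a density. IID means independent and identically distributed.

\section{Problem Statement and New Definitions}\label{sec:problem}
The source emits $X_t$ in slot $t=1,\ldots,k$. The encoder and the decoder share a key $S_1,S_2,\ldots$ of independent fair bits. The first $\kappa_t$ bits are available in slot $t$, where $0=\kappa_0\le\kappa_1\le\cdots\le\kappa_k$. The encoder also has private randomness $\Omega$. The source, the key, and $\Omega$ are independent. The wiretap channel $p(v,z|u)$ is memoryless, with output $V$ at the decoder and $Z$ at the eavesdropper. A public link carries a symbol $B_t$, from a finite alphabet chosen by the designer, to both receivers without noise.

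\begin{definition}[Zero-delay codes]
In slot $t$ the decoder outputs $\hat X_t$ and the eavesdropper observes $Y_t$. We consider three settings.
\begin{itemize}
\item \emph{Feedback (FB).} $U_t$ is a function of $(X^t,S^{\kappa_t},\Omega,V^{t-1})$, $\hat X_t=\psi_t(V^t,S^{\kappa_t})$, and $Y_t=Z_t$.
\item \emph{Delayed link (DL).} $(U_t,B_t)$ is a function of $(X^t,S^{\kappa_t},\Omega)$, $\hat X_t=\psi_t(V^t,B^{t-1},S^{\kappa_t})$, and $Y_t=(Z_t,B_t)$.
\item \emph{Public link (PL).} There is no noisy channel. $B_t$ is a function of $(X^t,S^{\kappa_t},\Omega)$, $\hat X_t=\psi_t(B^t,S^{\kappa_t})$, and $Y_t=B_t$.
\end{itemize}
The leakage at time $t$ is $I(X^t;Y^t)$, which equals $I(X^k;Y^t)$.
\end{definition}

If $V$ is a function of $U$, the encoder can compute the feedback itself, so (FB) is then the unassisted wiretap channel. In (DL), the symbol $B_t$ arrives too late to help with $X_t$.

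As in \cite{GOS23}, a function $[0,1]\to[0,\infty)$ is \emph{regular} if it is non-decreasing, right-continuous, and zero at $0$. We use a regular function $L$ as the CLF. A regular function $G$ describes the supply of key, whereas in \cite{GOS23} it counts channel uses. Taking $G=0$ removes the key.

\begin{definition}[Achievable profiles]
Let $d\ge0$ be a distortion measure and $d(x^k,\hat x^k)=\frac1k\sum_t d(x_t,\hat x_t)$. The triple $(G,L,\bar d)$ is achievable if there is a sequence of zero-delay codes with $\kappa_t=\floor{kG(t/k)}$ such that
\[
\limsup_{k\to\infty}\E\, d(X^k,\hat X^k)\le\bar d,\qquad
\limsup_{k\to\infty}\max_{t\le k}\Big[\tfrac1k I(X^t;Y^t)-L\big(\tfrac tk\big)\Big]\le0 .
\]
\end{definition}

\begin{definition}[Single-letter triples]\label{def:triples}
Let all alphabets be finite and let $d$ be bounded. Take finite random variables with law $p(x)p(w)p(u|x,w)p(v,z|u)$, a function $T$ of $W$, and a map $g$. In (FB), put $A=V$. In (DL), let $A$ be any finite random variable with $(X,W,A)\to U\to(V,Z)$. Define
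\begin{align}
\delta&=\E\, d(X,g(W,V)),\qquad \ell=I(X;Z|T),\nonumber\\
\sigma&=I(X,W;Z|T)-\gamma,\qquad \gamma=I(A;V|W)-I(A;X,Z|W).\label{eq:sigma}
\end{align}
The set of all resulting triples $(\delta,\ell,\sigma)$ is $\mathcal S$. Note that $\gamma=H(V|X,Z,W)$ in (FB).
\end{definition}

Here $W$ is common randomness and $T$ is its public part. A slot leaks $\ell$ bits while key is plentiful. It uses up $I(W;Z|X,T)$ bits of key and creates $\gamma$ new ones. Thus $\sigma$ is the leakage plus the net use of key.

\begin{definition}[Causal reproductions]\label{def:causal}
A sequence $\hat X^n$ is a \emph{causal reproduction} of $X^n$ if $\hat X^t\to X^t\to X_{t+1}^n$ for all $t$. For a stationary source, let $D_n(R)$ be the infimum of $\E\,d(X^n,\hat X^n)$ over causal reproductions with $I(X^n;\hat X^n)\le nR$. The \emph{nonanticipative distortion-rate function} \cite{Gorbunov73} is $\Dna(R)=\inf_nD_n(R)$ for $R>0$, with $\Dna(0)=\lim_{R\searrow0}\Dna(R)$.
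\end{definition}

\section{Main Results}\label{sec:main}
We begin with noisy channels.

\begin{theorem}\label{thm:region}
Let the source be IID, all alphabets finite, and $d$ bounded. Consider (FB) with any wiretap channel, or (DL) with a channel in which $Z$ is stochastically degraded with respect to $V$. Then $(G,L,\bar d)$ is achievable if and only if there is a measurable map $(\delta,\ell,\sigma)\colon[0,1]\to\mathcal S$ such that $\int_0^1\delta\le\bar d$ and
\begin{equation}\label{eq:region}
\int_0^\beta\sigma+\int_\beta^\alpha\ell\;\le\;G(\beta)+L(\alpha),\qquad 0\le\beta\le\alpha\le1 .
\end{equation}
\end{theorem}
\begin{proof}See Section~\ref{sec:prf:region}.\end{proof}

\begin{corollary}\label{cor:linear}
Under the assumptions of Theorem~\ref{thm:region}, let $G(\alpha)=R_K\alpha$ and $L(\alpha)=R_L\alpha$. The least achievable distortion is
\[
\min\{\delta\colon(\delta,\ell,\sigma)\in\mathcal S,\ \ell\le R_L,\ \sigma\le R_K+R_L\}.
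\]
\end{corollary}
\begin{proof}
A constant triple that meets these two constraints satisfies \eqref{eq:region}. Conversely, apply \eqref{eq:region} with $\alpha=1$ and $\beta\in\{0,1\}$. The average triple lies in $\mathcal S$ by Remark~\ref{rem:card}.
\end{proof}

\begin{example*}
In (FB), let $X$ be a fair bit under Hamming distortion. Let $U\to V$ and $V\to Z$ be binary symmetric channels with crossover probabilities $p_1,p_2\in(0,\frac12)$, and let $p_1\le\bar d\le\frac12$. Take a fair bit $W$, a constant $T$, and $U=X\oplus W\oplus N$, with $N$ an independent bit chosen so that $\Pr\{V\oplus W\ne X\}=\bar d$. Then $\ell=0$ and $\sigma=1-h(\bar d)-h(p_2)$, so
\[
R_K+R_L\ge1-h(\bar d)-h(p_2)
\]
is sufficient. It is necessary at any delay, because $I(X^k;\hat X^k)\le I(X^k;Z^k)+H(V^k|Z^k)+\kappa_k$. In particular, a distortion below $\frac12$ is achievable with no key and zero leakage rate. A fixed memoryless encoder cannot do this, since $I(X;Z)=0$ forces $I(X;V)=0$. Under a secrecy constraint, memory therefore helps even for an IID source.
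\end{example*}

Next, let the source be IID $\mathcal N(0,1)$ under squared error. Let $V$ and $Z$ equal $U$ plus Gaussian noise of variances $\nu_1$ and $\nu_2$, where $0<\nu_1<\nu_2$, and require $\frac1k\sum_t\E U_t^2\le P$ with $P>0$. For $\lambda\in[0,P]$ put
\[
D_\lambda=\frac{\lambda+\nu_1}{P+\nu_1},\qquad
c(\lambda)=\frac12\log\frac{1+\lambda/\nu_1}{1+\lambda/\nu_2}.
\]
The secrecy capacity is $C_{\mathrm{WT}}=c(P)$ \cite{Leung78}, and $D_0$ is the least distortion without secrecy. Consider the input
\begin{equation}\label{eq:gaussinput}
U=\sqrt{P-\lambda}\,WX+N,
\end{equation}
where the source symbol $X$, the fair sign $W$, and $N\sim\mathcal N(0,\lambda)$ are independent. As $\lambda$ runs from $0$ to $P$, $c(\lambda)$ increases from zero and $I(W;Z|X)$ decreases to zero. Both are continuous, so they are equal at a unique $\lambda^*\in(0,P)$.

\begin{theorem}\label{thm:gauss}
In this Gaussian version of (DL), let $G=0$, $L(\alpha)=R_L\alpha$, and $\bar d\in[D_0,D_{\lambda^*}]$. Then $(G,L,\bar d)$ is achievable if and only if
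\[
R_L\ge\tfrac12\log(1/\bar d)-C_{\mathrm{WT}} .
\]
The condition remains necessary for codes of arbitrary delay.
\end{theorem}
\begin{proof}See Section~\ref{sec:prf:gauss}.\end{proof}

Changing signs with a pre-shared key is a known scrambling method; see \cite{Yu17}. Here the signs are derived from past artificial noise, by means of Costa's auxiliary variable \cite{Costa83}.

We now turn to (PL) and drop the assumption that the source is IID. A \emph{seeded} code may depend on an independent random variable $\Theta$ known to all three parties. Its leakage is $I(X^t;B^t|\Theta)$. Only the next theorem uses seeded codes.

\begin{theorem}\label{thm:oneshot}
Let $X^k$ be any source, $(\kappa_t)$ any key schedule, and $\hat X^k$ a causal reproduction over an alphabet of size $m$. Put $\imath_0=0$,
\[
\imath_s=\log\frac{p(\hat X^s|X^s)}{p(\hat X^s)},\qquad
\Phi_t=\E\log\sum_{s=0}^t2^{\imath_s-\kappa_s}.
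\]
\begin{enumerate}
\item Every seeded (PL) code that produces the law of $(X^k,\hat X^k)$ has leakage at least $\Phi_t-\log(t+1)$ at each time $t$.
\item For every integer $q>m$, some seeded (PL) code with $B_t\in\mathbb Z_q$ produces exactly this law and has leakage at most $\Phi_t+t\log\frac q{q-m}$ at each time $t$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{sec:prf:oneshot}.\end{proof}

The last term is as small as desired for large $q$. Moreover, $\Phi_t$ is within $\log(t+1)$ of $\E\max_{0\le s\le t}(\imath_s-\kappa_s)$. The least leakage is thus essentially the largest amount by which the information density has run ahead of the key.

\begin{theorem}\label{thm:nrdf}
Consider (PL) with a stationary ergodic source. Assume either that $\hat{\mathcal X}$ is finite and $d$ is bounded, or that $\mathcal X=\hat{\mathcal X}$ is a Euclidean space, $d$ is the squared error, and $\E\|X_1\|^2<\infty$.
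\begin{enumerate}
\item Let $\kappa_t=\floor{tR}$ with $R>0$. For each $\bar d>\Dna(R)$ there is an integer $q$ such that, for all large $k$, some code has distortion at most $\bar d$, while $B^k$ is exactly uniform on $\mathbb Z_q^k$ and independent of $X^k$. Conversely, codes with $I(X^k;B^k)=o(k)$ have distortion at least $\Dna(R)-o(1)$.
\item Suppose in addition that the source is Markov with $I(X_1;X_2)<\infty$. Let $\check F$ be the greatest convex function below $F=G+L$. Then $(G,L,\bar d)$ is achievable if and only if
\begin{equation}\label{eq:minorant}
\int_0^1\Dna\Big(\frac{\ud\check F}{\ud\alpha}(\alpha)\Big)\ud\alpha\le\bar d .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{sec:prf:nrdf}.\end{proof}

For a scalar Gauss--Markov source with coefficient $|a|<1$ and innovation variance $\nu$, both parts apply with $\Dna(R)=\nu/(2^{2R}-a^2)$ \cite{Tatikonda04,Stavrou18}. Formula \eqref{eq:minorant} has a convex minorant where \cite{HFTM21,GOS23} have a concave envelope. A decoder that waits can spend late resources on early symbols, whereas a zero-delay system can only save early resources for late symbols. Note that secrecy refers to the source. The reproduction contains artificial noise, and the ciphertext need not be independent of it.

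Finally, consider the plant $\xi_1=X_1$, $\xi_{t+1}=\mathsf A_t\xi_t+\mathsf B_t\hat X_t+X_{t+1}$ in $\mathbb R^r$. The $X_t$ are independent nondegenerate centered Gaussian vectors, and the decoder output $\hat X_t$ is the control. An encoder that sees the states knows the past controls, and hence $X^t$. Fix a quadratic cost as in \cite{Tanaka18}. Let $\mathrm{DI}_k(\Gamma)$ be the minimum of $\sum_{t\le k}I(\xi^t;\hat X_t|\hat X^{t-1})$ over causal policies with cost at most $\Gamma$. It is the value of a semidefinite program \cite{Tanaka18}.

\begin{corollary}\label{cor:lqg}
In (PL), let $\kappa$ key bits be available from the first slot, and let $\mathrm{DI}_k(\Gamma)<\infty$. Every code with cost at most $\Gamma$ has $I(X^k;B^k)\ge(\mathrm{DI}_k(\Gamma)-\kappa)^+$. For every $\epsilon>0$, some code with cost at most $\Gamma+\epsilon$ has
\[
I(X^k;B^k)\le(\mathrm{DI}_k(\Gamma)-\kappa)^++5\sqrt{rk}+\log(k+1)+\epsilon .
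\]
\end{corollary}
\begin{proof}See Section~\ref{sec:prf:lqg}.\end{proof}

The plant may be unstable and time-varying, and the link alphabet may depend on $k$. The secret consists of the initial state and the disturbances. The corollary makes no claim about the closed-loop states.

\section{Useful Definitions and Lemmas}\label{sec:lemmas}
We first record elementary properties of $\mathcal S$ and $\Dna$.

\begin{remark}\label{rem:card}
The set $\mathcal S$ is convex, since a time-sharing variable can be appended to $T$ and $W$. Carath\'eodory's theorem bounds the auxiliary alphabets. Four values of $T$ suffice. Given $T$, at most $|\mathcal X||\mathcal U|+2$ values of $W$ preserve $p(u|x)$, $\delta$, and $H(Z|X,W)+\gamma$. Given $W$, in (DL), at most $|\mathcal X||\mathcal U|+1$ values of $A$ preserve $p(x,u)$ and $H(X,Z|A)-H(V|A)$. Hence $\mathcal S$ is also compact.
\end{remark}

\begin{remark}\label{rem:Dna}
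Mixtures of causal kernels are causal, so $D_n$ is convex. Applying two causal kernels independently to consecutive blocks shows that $nD_n(R)$ is subadditive in $n$. Hence $\Dna(R)=\lim_nD_n(R)$ for $R>0$. Under the assumptions of Theorem~\ref{thm:nrdf}, $\Dna$ is finite, convex, non-increasing, and continuous on $[0,\infty)$.
\end{remark}

\begin{definition}[Ideal and keyed systems]
In an \emph{ideal system}, $X$ is arbitrary, and $W_1,\ldots,W_J$ are finite, mutually independent, and independent of $X$. Round $j$ generates a finite variable $A_j$ and an observation $Y_j$ from a conditional density $f_j(a_j,y_j|x,w^j,a^{j-1},y^{j-1})$. The corresponding \emph{keyed system} uses the same $f_j$, but sets
\[
W_j=\Theta_j(S^{\kappa_j},A^{j-1}).
\]
Each $\Theta_j$ is a random table whose entries have the law of $W_j$. All entries of $\Theta=(\Theta_1,\ldots,\Theta_J)$ are independent of one another and of the source and key.
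\end{definition}

Every round reads one entry of a table that has not been used before. Averaged over $\Theta$, a run of the keyed system therefore has the ideal law. With densities taken from that law, define
\begin{equation}\label{eq:M}
M_j=\sum_{i=0}^j2^{-\kappa_i}\,\frac{p(A^{i-1},Y^j|X,W^i)}{p(Y^j)} .
\end{equation}
In the keyed system, put $\Lambda_j=\log\frac{p(Y^j|X,\Theta)}{p(Y^j)}$ and $\Delta_j(\theta)=\E[\Lambda_j|\Theta=\theta]$. This is a conditional divergence, and
\begin{equation}\label{eq:IleD}
I(X;Y^j|\Theta=\theta)\le\Delta_j(\theta).
\end{equation}

\begin{lemma}\label{lem:recycle}
We have $\E\Delta_j(\Theta)\le\E\log M_j$ for every $j$. Moreover, for all constants $c_1,\ldots,c_J$,
\begin{equation}\label{eq:maxform}
\E\max_j\big(\Delta_j(\Theta)-c_j\big)^+\le\E\max_j(\log M_j-c_j)^++\log(J+1).
\end{equation}
\end{lemma}
\begin{proof}
Summing over all keys $\bar s\in\{0,1\}^{\kappa_j}$ and all sequences $\bar a^j$ gives
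\begin{equation}\label{eq:paths}
p(Y^j|X,\Theta)=\sum_{\bar s,\bar a^j}2^{-\kappa_j}\prod_{l=1}^jf_l(\bar a_l,Y_l|X,\bar w^l,\bar a^{l-1},Y^{l-1}),
\end{equation}
where $\bar w_l=\Theta_l(\bar s^{\kappa_l},\bar a^{l-1})$. Condition on the actual run $(X,S^{\kappa_j},W^j,A^j,Y^j)$. It fixes one entry in each of the first $j$ tables. The other entries remain independent, with their prior laws.

The address $(\bar s^{\kappa_l},\bar a^{l-1})$ determines all earlier addresses. So for each term of \eqref{eq:paths} there is an index $i\in\{0,\ldots,j\}$ such that its addresses equal the actual ones exactly in rounds $1,\ldots,i$. Then $\bar w^i=W^i$, while $\bar w_{i+1}^j$ are unread entries. The conditional mean of the product is therefore $p(\bar a^j,Y^j|X,W^i)$.

Every term with index $i$ has $\bar s^{\kappa_i}=S^{\kappa_i}$ and $\bar a^{i-1}=A^{i-1}$. Hence these terms contribute at most $2^{-\kappa_i}p(A^{i-1},Y^j|X,W^i)$ in total. It follows that the conditional mean of $2^{\Lambda_j}$ is at most $M_j$, so $\E[2^{\Lambda_j}/M_j]\le1$. Jensen's inequality gives the first claim.

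For the second, let $\chi=\log(1+\sum_j2^{\Lambda_j}/M_j)$. Then $\chi\ge0$, $\E\chi\le\log(J+1)$, and
\[
\Lambda_j-c_j\le\max_l(\log M_l-c_l)^++\chi\qquad\text{for all }j.
\]
Take the conditional mean given $\Theta$, maximize over $j$, and average.
\end{proof}

The next lemma applies this to a homophonic cipher. For a finite-valued causal reproduction and a law $Q$ with $Q(\hat X^k)>0$ almost surely, write $\jmath_0=0$ and
\[
\jmath_s=\log\frac{p(\hat X^s|X^s)}{Q(\hat X^s)} .
\]

\begin{lemma}\label{lem:homophone}
Let the reproduction alphabet have size $m<q$, and let $\eta=\log\frac q{q-m}$. There is a keyed system, with one round per slot and $Y_t=B_t\in\mathbb Z_q$, which for every $\theta$ is a (PL) code producing the law of $(X^k,\hat X^k)$. It satisfies $p(b^t)=q^{-t}$ and
\begin{equation}\label{eq:Mhomophone}
M_t\le2^{t\eta}\sum_{s=0}^t2^{\jmath_s-\kappa_s}.
\end{equation}
\end{lemma}
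\begin{proof}
For each history $\hat x^{t-1}$, partition $\mathbb Z_q$ into $m$ cells $\mathcal C(\hat x^t)$, one for each $\hat x_t$, of sizes at least $\floor{(q-m)Q(\hat x_t|\hat x^{t-1})}+1$. These numbers sum to at most $q$. Let the partition depend on the history only through $Q(\cdot|\hat x^{t-1})$.

The encoder draws $\hat X_t$ from $p(\hat x_t|X^t,\hat X^{t-1})$, draws $U_t$ uniformly from $\mathcal C(\hat X^t)$, and sends $B_t=U_t+W_t$. Here $W_t$ is uniform on $\mathbb Z_q$ and $A_t$ is constant. The decoder subtracts $W_t$ and identifies the cell.

In the ideal system $B^t$ is uniform. Also, $B_{s+1}^t$ is uniform given $(X^k,W^s,B^s)$. Thus
\[
\frac{p(B^t|X^k,W^s)}{p(B^t)}=\frac{q^s\,p(\hat X^s|X^s)}{\prod_{i\le s}|\mathcal C(\hat X^i)|}\le2^{\jmath_s+s\eta}.\qedhere
\]
\end{proof}

An ergodic source need not be ergodic in blocks. We deal with this by Gallager's device of inserting idle slots \cite[Sec.~9.8]{Gallager68}.

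\begin{lemma}\label{lem:ergodic}
Let the source be stationary and ergodic, with $d$ as in Theorem~\ref{thm:nrdf}. Let $R>0$ and $D>\Dna(R)$. There are an integer $n$ and a finite set $\hat{\mathcal X}_0$ such that, for every $\epsilon>0$, there are an $\hat{\mathcal X}_0$-valued causal reproduction and a law $Q$ with
\[
\limsup_{k\to\infty}\E\,d(X^k,\hat X^k)\le D,\qquad
\limsup_{k\to\infty}\frac1k\E\max_{0\le s\le k}(\jmath_s-sR)\le\epsilon .
\]
The law $Q$ is a product over fixed time intervals of length at most $n$.
\end{lemma}
\begin{proof}
Choose $n$ and a causal kernel on $n$ symbols with information at most $nR$ and distortion below $D$. Under squared error, quantize its output letter by letter, finely enough that the distortion stays below $D$. This preserves causality and does not increase the information. Apply the kernel to each block with independent randomness, and let $Q$ be the product of the block output marginals. A block then adds to $\jmath$ an integrable variable $\phi$ with $\E\phi\le nR$.

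Let $\mathsf T$ be the shift on the source. The average of $\phi$ over a run of $b$ consecutive blocks converges in $L^1$, as $b\to\infty$, to a $\mathsf T^n$-invariant function $\bar\phi$ of the source. Indeed, the ergodic theorem applies to the conditional means given the source, and the remainders are uniformly integrable martingale differences. The function $\frac1n\sum_{i=0}^{n-1}\bar\phi\circ\mathsf T^i$ is $\mathsf T$-invariant, so it equals $\E\phi$.

Form a frame of $n$ runs, each followed by one idle slot. In an idle slot the reproduction is a fixed symbol, to which $Q$ gives probability one. The runs start at offsets $0,\ldots,n-1$ modulo $n$. Hence the average of $\phi$ over the frame tends to $\E\phi$ in $L^1$. Let $n'=n(bn+1)$ be the frame length and $\Sigma$ the increment of $\jmath$ over a frame. For large $b$, we have $\E(\Sigma-n'R)^+\le\epsilon n'$, and the mean distortion of the frame is at most $D$.

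Now repeat the frame. Then $\max_{s\le k}(\jmath_s-sR)$ is at most the sum of $(\Sigma-n'R)^+$ over the complete frames, plus the largest increment of $\jmath$ inside one frame. The latter is a maximum of $O(k)$ identically distributed integrable variables, so its mean is $o(k)$.
\end{proof}

The last lemma is a standard majorization fact; compare \cite{Zafer09,HFTM21}.

\begin{lemma}\label{lem:string}
Let $D\colon[0,\infty)\to[0,\infty)$ be convex, non-increasing, and continuous, and let $F$ be regular. If $\rho\ge0$ and $\int_0^\alpha\rho\le F(\alpha)$ for all $\alpha$, then $\int_0^1D(\rho)\ge\int_0^1D(\check F')$.
\end{lemma}
\begin{proof}
Rearranging $\rho$ increasingly does not raise any $\int_0^\alpha\rho$, and makes this integral convex in $\alpha$. So we may assume $\int_0^\alpha\rho\le\check F(\alpha)=\int_0^\alpha\check F'$ for $\alpha<1$. For $c\ge0$,
\[
\int_0^1(c-\rho)^+\ge\sup_{\alpha<1}\big(c\alpha-\check F(\alpha)\big)=\int_0^1(c-\check F')^+ .
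\]
Finally, $D(R)$ is a constant plus a nonnegative mixture of the functions $(c-R)^+$.
\end{proof}

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:region}}\label{sec:prf:region}
\textbf{Converse.}
In (DL), the distortion, the leakage, and $\mathcal S$ depend only on the two marginal channels. In that setting we may therefore assume $U\to V\to Z$. Given a code, write $S=S^{\kappa_k}$ and put
\[
T_i=Y^{i-1},\qquad W_i=(S,V^{i-1},Y^{i-1}).
\]
Then $X_i$ is independent of $W_i$, we have $(X_i,W_i)\to U_i\to(V_i,Z_i)$, and $\hat X_i$ is a function of $(W_i,V_i)$. This defines $\delta_i$ and $\ell_i$ as in Definition~\ref{def:triples}, and also $\sigma_i$ in (FB).

In (DL), let $A_{i,s}=(B_i,X_{i+1}^s,Y_{i+1}^s)$ for $i\le s\le k$. As there is no feedback,
\begin{equation}\label{eq:markov}
(X_i,W_i,A_{i,s})\to U_i\to V_i\to Z_i .
\end{equation}
Let $\gamma_{i,s}$ be the corresponding value of $\gamma$, and define $\sigma_i$ using $\max_s\gamma_{i,s}$. In both settings, $(\delta_i,\ell_i,\sigma_i)\in\mathcal S$. The rest of the converse has three steps.

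\emph{Step 1: the leakage grows by at least $\ell_i$ in slot $i$.} By the chain rule,
\begin{equation}\label{eq:increment}
I(X^i;Y^i)-I(X^{i-1};Y^{i-1})\ge I(X^i;Y_i|Y^{i-1})\ge I(X_i;Z_i|T_i)=\ell_i .
\end{equation}

\emph{Step 2: the key balance.} We claim that, for every $s$,
\begin{equation}\label{eq:balance}
I(X^s;Y^s)+\kappa_s\ge\sum_{i\le s}\sigma_i .
\end{equation}
Only $\kappa_s$ key bits are in use by time $s$, so $I(S;Y^s|X^s)\le\kappa_s$. It is thus enough to show $H(Y^s)-H(Y^s|X^s,S)\ge\sum_{i\le s}\sigma_i$.

In (FB), this follows from $H(Z^s)=\sum_{i\le s}H(Z_i|T_i)$ and
\[
H(Z^s|X^s,S)\le H(V^s,Z^s|X^s,S)\le\sum_{i\le s}H(V_i,Z_i|X_i,W_i).
\]

In (DL), let $\tilde X_i=(X_i,Y_i)$ and $\tilde V_i=(V_i,Y_i)$, so that $W_i=(S,\tilde V^{i-1})$. Then
\begin{align*}
H(\tilde X^s|S)
&\overset{(a)}=\sum_{i\le s}\big[H(\tilde V_i|W_i)+H(\tilde X_i|W_i,\tilde X_{i+1}^s)-H(\tilde V_i|W_i,\tilde X_{i+1}^s)\big]\\
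&\overset{(b)}=\sum_{i\le s}\big[I(A_{i,s};V_i,Z_i|W_i)+H(X_i,Z_i|W_i,A_{i,s})+H(B_i|W_i,V_i,Z_i)\big]\\
&\overset{(c)}\le\sum_{i\le s}\big[\gamma_{i,s}+H(X_i,Z_i|W_i)+H(B_i|T_i,Z_i)\big].
\end{align*}
Here $(a)$ telescopes $H(\tilde V^{i-1},\tilde X_i^s|S)$, as in \cite{CK78}. In $(b)$, the common term $H(B_i|W_i,\tilde X_{i+1}^s)$ cancels between the last two entropies. Step $(c)$ uses \eqref{eq:markov} and the fact that $T_i$ is a function of $W_i$. Subtracting $H(X^s|S)=\sum_{i\le s}H(X_i|W_i)$ gives
\[
H(Y^s|X^s,S)\le\sum_{i\le s}\big[\gamma_{i,s}+H(Z_i|X_i,W_i)+H(B_i|T_i,Z_i)\big].
\]
Since $H(Y^s)=\sum_{i\le s}[H(Z_i|T_i)+H(B_i|T_i,Z_i)]$, the claim follows.

\emph{Step 3: passing to the limit.} By \eqref{eq:increment} and \eqref{eq:balance},
\[
\sum_{i\le s}\sigma_i+\sum_{s<i\le t}\ell_i\le\kappa_s+I(X^t;Y^t),\qquad 0\le s\le t\le k .
\]
View the triples as a step function on $[0,1]$, with steps of width $1/k$. By Remark~\ref{rem:card}, the $\mathcal S$-valued functions form a bounded, closed, convex subset of $L^2$. A subsequence therefore converges weakly to such a function. Taking $s=\floor{\beta k}$ and $t=\floor{\alpha k}$ yields \eqref{eq:region}. The distortion constraint yields $\int_0^1\delta\le\bar d$.

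\medskip
\textbf{Achievability.}

\emph{Schedule}: Fix $J\ge2$ and let $n=\floor{k/J}$. The first $k-(J-1)n$ slots are idle: the inputs and the reproduction are constant, and the outputs are ignored. The remaining slots form rounds $j=1,\ldots,J-1$ of length $n$. Every slot $t$ of round $j$ has $t/k\ge j/J$. Hence $\kappa'_j=\floor{kG(j/J)}$ key bits are available throughout the round, and $L(t/k)\ge L(j/J)$.

Let $(\delta_j,\ell_j,\sigma_j)\in\mathcal S$ be the average of the given map over $[\frac{j-1}J,\frac jJ]$. By \eqref{eq:region},
\begin{equation}\label{eq:grid}
n\Big(\sum_{l\le i}\sigma_l+\sum_{i<l\le j}\ell_l\Big)\le\kappa'_i+1+kL(j/J),\qquad0\le i\le j\le J-1 .
\end{equation}
Realize each triple within the cardinality bounds of Remark~\ref{rem:card}. Then $H(A|W)\le c_0$, where $c_0$ depends only on the alphabets.

\emph{Ideal system}: In round $j$, assign each value $\tau$ of $T$ to $np(\tau)+O(1)$ fixed slots. In such a slot, $W\sim p(w|\tau)$ is drawn independently and given to both terminals. The encoder draws $U$ from $p(u|x,w)$, and the decoder outputs $g(W,V)$. In (FB), $A=V$ is known to both terminals. In (DL), the encoder draws $A$ together with $U$. Bold letters denote the vectors of a round.

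In (DL), the last slot of the round also carries a Slepian--Wolf index of $\bA_j$ on the public link; in all other slots $B_t$ is constant. The index lies in $\mathbb Z_{\mu_j}$, where $\log\mu_j=n(H(A|V,W)+1/J)+O(1)$. It is masked by a uniform pad, which we include in $\bW_j$. Binning the slots of each $\tau$ separately, we can make $\bA_j$ recoverable from the index, $\bW_j$, and the decoder's channel outputs, with error probability $o(1)$ \cite[Ch.~10]{ElGamal11}. The index reaches the decoder in time for the next round. In (FB), set $\mu_j=1$.

Let $\bY_j$ consist of $\bZ_j$ and the masked index. This is an ideal system with variables $(\bW_j,\bA_j,\bY_j)$. We use its keyed version, with key schedule $(\kappa'_j)$. In (DL), decoding errors affect neither the encoder nor the eavesdropper.

\emph{Leakage}: The ideal rounds are independent. For $i\ge1$, term $i$ of \eqref{eq:M} is therefore
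\[
2^{-\kappa'_i}\prod_{l<i}\frac{p(\bA_l,\bY_l|\bX_l,\bW_l)}{p(\bY_l)}\cdot
\frac{p(\bY_i|\bX_i,\bW_i)}{p(\bY_i)}\cdot
\prod_{i<l\le j}\frac{p(\bY_l|\bX_l)}{p(\bY_l)} .
\]
Term $0$ is the last product alone. The masked index is uniform and independent of $(\bX_l,\bZ_l)$, and it is a function of $(\bA_l,\bW_l)$. So the three kinds of factors are at most
\[
\frac{\mu_l\,p(\bA_l,\bZ_l|\bX_l,\bW_l)}{p(\bZ_l)},\qquad
\frac{\mu_i\,p(\bZ_i|\bX_i,\bW_i)}{p(\bZ_i)},\qquad
\frac{p(\bZ_l|\bX_l)}{p(\bZ_l)} .
\]
By the law of large numbers, their logarithms divided by $n$ converge in $L^1$ to constants. Since \eqref{eq:sigma} can be written as
\[
\sigma=H(Z|T)-H(A,Z|X,W)+H(A|V,W),
\]
these constants are at most $\sigma_l+1/J$, $\sigma_i+c_0+1/J$, and $\ell_l$, respectively.

Put $c_j=kL(j/J)+n(c_0+1)$. By \eqref{eq:grid}, $\E\max_j(\log M_j-c_j)^+=o(k)$. Lemma~\ref{lem:recycle} then gives
\begin{equation}\label{eq:leakexcess}
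\tfrac1k\,\E\max_j\big(\Delta_j(\Theta)-c_j\big)^+\to0 .
\end{equation}

\emph{Distortion and choice of tables}: Averaged over $\Theta$, the run has the ideal law. With probability $1-o(1)$ the decoder recovers every $\bA_j$, and hence every $\bW_j$. By the law of large numbers,
\begin{equation}\label{eq:distexcess}
\E\big(d(X^k,\hat X^k)-\bar d-d_0/J\big)^+\to0,
\end{equation}
where $d_0$ is the mean distortion in an idle slot. The variables in \eqref{eq:leakexcess} and \eqref{eq:distexcess} are nonnegative, so for each $k$ we can fix $\theta$ such that both conditional means tend to zero.

The resulting code has distortion at most $\bar d+d_0/J+o(1)$. The leakage inside a round is at most the leakage at its end, and the idle outputs are independent of everything else. By \eqref{eq:IleD},
\[
\tfrac1kI(X^t;Y^t)\le L(t/k)+(c_0+1)/J+o(1)
\]
uniformly in $t$. Letting $J$ grow slowly with $k$ completes the proof.\qed

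\subsection{Proof of Theorem~\ref{thm:gauss}}\label{sec:prf:gauss}
For the converse, assume $U\to V\to Z$. For a code of any delay,
\[
I(X^k;V^k,B^k)-I(X^k;Z^k,B^k)=I(X^k;V^k|Z^k,B^k)\le I(U^k;V^k|Z^k)\le kC_{\mathrm{WT}} ,
\]
where the last bound is that of \cite{Leung78}. The rate-distortion theorem gives $I(X^k;V^k,B^k)\ge\frac k2\log(1/\bar d)-o(k)$.

For achievability, let $\bar d=D_\lambda$ with $\lambda\le\lambda^*$. Use the input \eqref{eq:gaussinput}, a constant $T$, and the estimate $\E[X|W,V]$, whose distortion is $D_\lambda$. Take
\[
A=N+\frac\lambda{\lambda+\nu_1}\sqrt{P-\lambda}\,WX .
\]
Costa's identity \cite{Costa83} states that $I(A;V|W)-I(A;X|W)=\frac12\log(1+\lambda/\nu_1)$. Also, $I(A;Z|X,W)=\frac12\log(1+\lambda/\nu_2)$. Hence $\gamma=c(\lambda)$ and
\[
\sigma=\frac12\log\frac{P+\nu_2}{\lambda+\nu_2}-c(\lambda)=\frac12\log\frac1{D_\lambda}-C_{\mathrm{WT}} .
\]
Moreover, $\sigma-\ell=I(W;Z|X)-c(\lambda)\ge0$, because $\lambda\le\lambda^*$. Thus $\ell\le\sigma\le R_L$.

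Replace $A$ by a finite quantization that lowers $I(A;V|W)$ by at most $\epsilon$. Quantizing does not raise $I(A;X,Z|W)$, so $\sigma$ grows by at most $\epsilon$. Now run the achievability proof of Theorem~\ref{thm:region} with this constant triple, with $c_0=H(A)$, and with zero input in idle slots. Three points need checking.

First, Lemma~\ref{lem:recycle} and Slepian--Wolf coding require only $W$ and $A$ to be finite, and all the log-likelihood ratios are integrable. Second, $W_t$ is determined by the past, so $\E U_t^2\le P$ for every $\theta$. Third, even with a wrong sign, the squared error is at most a constant times $X_t^2+V_t^2$. This has a bounded second moment, so decoding errors contribute $o(1)$ to \eqref{eq:distexcess}.

Let $k\to\infty$, then $J\to\infty$, then $\epsilon\to0$, and take a diagonal sequence.\qed

\subsection{Proof of Theorem~\ref{thm:oneshot}}\label{sec:prf:oneshot}
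Part 2 follows from \eqref{eq:IleD} and Lemmas~\ref{lem:recycle} and~\ref{lem:homophone}, with $Q$ the marginal law of $\hat X^k$.

For Part 1, let $r_s(x^s,\hat x^s)=p(\hat x^s|x^s)/p(\hat x^s)$, with $r_0=1$ and with $r_s=0$ where $p(\hat x^s)=0$. Let $\psi^s(\theta,b^s,e)$ be the first $s$ decoder outputs under the key $e$. Define
\[
\Psi(x^t,b^t,\theta)=\frac1{t+1}\sum_{s=0}^t2^{-\kappa_s}\sum_{e\in\{0,1\}^{\kappa_s}}r_s\big(x^s,\psi^s(\theta,b^s,e)\big).
\]
For each fixed $(b^t,\theta)$ we have $\E\Psi(X^t,b^t,\theta)\le1$. Therefore
\[
I(X^t;B^t|\Theta)=I(X^t;B^t,\Theta)\overset{(a)}\ge\E\log\Psi(X^t,B^t,\Theta)\overset{(b)}\ge\Phi_t-\log(t+1).
\]
Here $(a)$ is the Donsker--Varadhan inequality, and $(b)$ keeps only the actual key in each inner sum.\qed

\subsection{Proof of Theorem~\ref{thm:nrdf}}\label{sec:prf:nrdf}
The output of any (PL) code is a causal reproduction, and
\begin{equation}\label{eq:cut}
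I(X^t;\hat X^t)\le I(X^t;B^t,S^{\kappa_t})\le I(X^t;B^t)+\kappa_t .
\end{equation}

\textbf{Proof of Part 1.}
The converse follows from \eqref{eq:cut} with $t=k$ and the continuity of $\Dna$. The direct part has three steps.

\emph{Step 1: an almost uniform ciphertext.} Fix $D\in(\Dna(R),\bar d)$, and take $n$ and $\hat{\mathcal X}_0$ from Lemma~\ref{lem:ergodic}. For $\epsilon>0$, apply Lemma~\ref{lem:homophone} to the reproduction given there, with $q$ so large that $\eta\le\epsilon$. For large $k$,
\[
\E\log M_k\le\E\max_{s\le k}(\jmath_s-sR)+1+k\eta+\log(k+1)\le3\epsilon k .
\]
By Lemma~\ref{lem:recycle}, we can fix $\theta$ with $\Delta_k(\theta)\le3\epsilon k$.

\emph{Step 2: making it exactly uniform.} We use the sequential coupling of \cite{Marton86}. For this $\theta$, let $P_t$ be the law of $B_t$ given $(X^t,B^{t-1})$, with the key and $\Omega$ averaged out. By causality, it is also the law given $(X^k,B^{t-1})$. The encoder still computes $B_t$, but transmits another symbol $B'_t$. It draws $B'_t$ given $B_t$, with fresh randomness, from a maximal coupling of $P_t$ and the uniform law.

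The symbols $B'^{\,t-1}$ are generated from $(X^{t-1},B^{t-1})$ and independent randomness. So $B_t$ has law $P_t$, and $B'_t$ is uniform, given $(X^k,B^{t-1},B'^{\,t-1})$. Consequently $B'^{\,k}$ is uniform and independent of $X^k$.

By the chain rule, the mean divergences of the $P_t$ from the uniform law sum to $\Delta_k(\theta)$. The inequalities of Pinsker and Cauchy--Schwarz give
\[
\frac1k\sum_{t\le k}\Pr\{B'_t\ne B_t\}\le\sqrt{\Delta_k(\theta)/k}\le\sqrt{3\epsilon}.
\]

\emph{Step 3: the effect on the distortion.} The decoder treats $B'_t$ as $B_t$. The pad $W_t$ depends only on the key. The cells depend only on earlier reproductions in the same interval of $Q$. A changed symbol therefore affects at most $n$ outputs. Let $d^*(x)=\max_{\hat x\in\hat{\mathcal X}_0}d(x,\hat x)$, which is integrable. For every $c>0$, the distortion grows by at most
\[
cn\sqrt{3\epsilon}+\E\big(d^*(X_1)-c\big)^+ .
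\]
Neither $n$ nor $d^*$ depends on $\epsilon$. Choosing first $c$ and then $\epsilon$ makes this smaller than $\bar d-D$.

\medskip
\textbf{Proof of Part 2.}

\emph{Converse}: Fix $J$ and cut time at $t_j=\floor{jk/J}$ into segments $\bX_j$, with reproductions $\hat\bX_j$. Since the source is Markov, $X_{t+1}^k$ is independent of $(X^{t-1},\hat X^t)$ given $X_t$. Hence $\hat\bX_j$ is a causal reproduction of $\bX_j$. Its distortion is thus at least $\Dna(R_j)$, where $R_j=I(\bX_j;\hat\bX_j)/(t_j-t_{j-1})$. Also $I(\bX_i;X^{t_{i-1}})\le I(X_1;X_2)$, so
\[
I(X^{t_j};\hat X^{t_j})\ge\sum_{i\le j}I(\bX_i;\hat\bX_i|X^{t_{i-1}})\ge\sum_{i\le j}I(\bX_i;\hat\bX_i)-J\,I(X_1;X_2).
\]
By \eqref{eq:cut}, the $R_j$ are bounded as $k\to\infty$. Their limits along a subsequence satisfy
\[
\frac1J\sum_{i\le j}R_i\le F(j/J)\quad\text{for all }j,\qquad\frac1J\sum_{j\le J}\Dna(R_j)\le\bar d .
\]
Let $\rho=R_j$ on $(\frac jJ,\frac{j+1}J]$ for $0\le j<J$, with $R_0=0$. Then $\int_0^\alpha\rho\le F(\alpha)$ for all $\alpha$, and $\int_0^1\Dna(\rho)\le\bar d+\Dna(0)/J$. Apply Lemma~\ref{lem:string} and let $J\to\infty$.

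\emph{Achievability}: Use the idle period and the $J-1$ time segments of the schedule in Section~\ref{sec:prf:region}. Let $R_j$ be $1/J$ plus the average of $\check F'$ over $[\frac{j-1}J,\frac jJ]$. In segment $j$, use the reproduction of Lemma~\ref{lem:ergodic} with $R=R_j$, $D=\Dna(R_j)+1/J$, and $\epsilon=1/J$. Let $Q$ be the product of the corresponding laws. By Jensen's inequality and \eqref{eq:minorant}, the distortion is at most $\bar d+(d_0+1)/J+o(1)$.

A slot $s$ of segment $j$ has $s/k\ge j/J$. Summing the bounds of Lemma~\ref{lem:ergodic} over the segments gives
\[
\jmath_s\le kF(s/k)+k/J+\Xi\qquad\text{for all }s,
\]
with a random variable $\Xi\ge0$ that satisfies $\E\,\Xi\le k/J+o(k)$. Apply Lemma~\ref{lem:homophone} with $\eta\le1/J$. By \eqref{eq:Mhomophone}, for all $t$,
\[
\log M_t\le kL(t/k)+2k/J+\Xi+1+\log(k+1).
\]
By \eqref{eq:maxform} with $c_t=kL(t/k)$, some $\theta$ has leakage at most $kL(t/k)+3k/J+o(k)$, uniformly in $t$. The distortion does not depend on $\theta$. Let $J$ grow slowly with $k$.\qed

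\subsection{Proof of Corollary~\ref{cor:lqg}}\label{sec:prf:lqg}
Given $\hat X^{t-1}$, the sequences $X^t$ and $\xi^t$ determine each other. By causality, $I(X^k;\hat X^k)=\sum_tI(\xi^t;\hat X_t|\hat X^{t-1})$. The lower bound now follows from \eqref{eq:cut}.

For the upper bound we use \cite[Theorem~1 and (22)]{Tanaka18}. It provides a policy of cost at most $\Gamma$ whose control at time $t$ is a linear function of measurements $\zeta^t$. Here $\zeta_t=\mathsf C_t\xi_t+N_t$ has dimension at most $r$, the $N_t$ are independent nondegenerate Gaussian vectors, and $\sum_tI(\xi_t;\zeta_t|\zeta^{t-1})=\mathrm{DI}_k(\Gamma)$.

The encoder simulates this loop from $X^t$. It takes $\hat X_t$ to be a finite quantization of the simulated control. The true states are linear in the controls and the disturbances, so a fine enough quantization gives cost at most $\Gamma+\epsilon$.

In the simulated loop, the information density of $(X^s,\zeta^s)$ is
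\[
\imath'_s=\sum_{t\le s}\log\frac{p(\zeta_t|\xi_t)}{p(\zeta_t|\zeta^{t-1})},
\]
and $\E\imath'_s\le\mathrm{DI}_k(\Gamma)$. The difference $\imath'_s-\E\imath'_s$ is $\frac12\log e$ times the difference of two centered chi-squared random walks. One is formed from the normalized innovations, and the other from the normalized $N_t$. Each has final variance at most $2rk$. Doob's inequality gives
\[
\E\max_{s\le k}|\imath'_s-\E\imath'_s|\le2\sqrt{2rk}\,\log e\le5\sqrt{rk}.
\]
Since $\hat X^s$ is a function of $\zeta^s$, changing to the product measure shows that $\E2^{\imath_s-\imath'_s}\le1$. Hence
\begin{align*}
\Phi_k&\le\E\max_{0\le s\le k}(\imath'_s-\kappa_s)+\E\log\sum_{s=0}^k2^{\imath_s-\imath'_s}\\
&\le(\mathrm{DI}_k(\Gamma)-\kappa)^++5\sqrt{rk}+\log(k+1).
\end{align*}
Apply Part 2 of Theorem~\ref{thm:oneshot} with $k\log\frac q{q-m}\le\epsilon$. By Lemma~\ref{lem:homophone} the cost is the same for every seed, so we may fix a seed whose leakage is at most the average.\qed

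\section{Conclusion}\label{sec:conclusion}
We studied the cumulative leakage constraint of \cite{HFTM21,GOS23} with a decoder that cannot wait. For finite-alphabet IID sources, the whole region is single-letter for every discrete memoryless wiretap channel with feedback, and for every degraded one with a delayed public link. Over a noiseless public link with a freely chosen alphabet, and under the assumptions of Theorem~\ref{thm:nrdf}, the nonanticipative rate-distortion function is exactly the key rate of perfect secrecy. In both cases, randomness that appears as distortion in one slot serves as secret key in later slots.

Two questions remain. One is the region for a noisy main channel with neither feedback nor a public link; for degraded channels, the (DL) region is an outer bound. The other is the trade-off between the link alphabet and the key rate for sources with memory.

\end{document}
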